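# DERIVATIVE-FREE EXACT PENALTY FUNCTIONS FOR CONIC PROGRAMS AND THEIR OPTIMAL SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiable exact penalty functions for nonlinear second-order cone programs (SOCPs) are built from derivatives of the problem functions. We ask how smooth an exact penalty function can be if it is computed from finitely many function values and agrees with the objective at local solutions. For a semialgebraic closed convex cone, we show that a locally Lipschitz gradient can be guaranteed if and only if the cone is polyhedral. For SOCPs the obstruction is sharp: the gradient can have any prescribed concave modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$. The positive results hold for data with locally Lipschitz derivatives and large penalty parameters, on bounded open sets whose closures contain no degenerate feasible points and no infeasible stationary points of the constraint violation.

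**Key words.** nonlinear second-order cone program, exact penalty function, finite differences, polyhedral cone

**AMS subject classifications.** 90C30, 90C56, 65K05

## 1. Introduction.

The subject of this paper is the problem

$$\text{(P)}\qquad \min\ f(x)\quad\text{subject to}\quad g(x)\in\mathcal K,$$

where $f\colon\mathbb R^n\to\mathbb R$ and $g\colon\mathbb R^n\to\mathbb R^m$ have locally Lipschitz first derivatives and $\mathcal K$ is a closed convex cone. Our main case is the *nonlinear second-order cone program* (SOCP), in which

$$\mathcal K=\mathcal K_0\times\mathcal K_1\times\cdots\times\mathcal K_\ell,\qquad \mathcal K_i\doteq\{(y_0,\bar y)\in\mathbb R\times\mathbb R^{m_i-1}: y_0\ge\|\bar y\|\},\quad i\ge1. \tag{1.1}$$

Here $m_i\ge3$, and $\mathcal K_0$ is a polyhedral cone, which accounts for equalities, inequalities, and second-order cones of dimension at most two.

Adding a function of the constraint values to $f$ gives an exact penalty only at the cost of differentiability, apart from trivial cases [1]. Fletcher [7] recovered differentiability by inserting a least squares multipliers estimate into the augmented Lagrangian. This approach was developed for inequalities in [3, 6, 9, 11]. Fukuda, Silva, and Fukushima [8] extended it to SOCPs, and Dolgopolik [4] studied the global exactness of a variant of their function. All these functions involve $\nabla f(x)$ and $Jg(x)$. For smooth data, the one in [8] has a locally Lipschitz, even semismooth, gradient, and this is what allows a generalized Newton method to be applied to it.

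Other constructions use fewer derivatives. The function of Huyer and Neumaier [10] uses none, but it has an additional variable and is not differentiable where that variable vanishes, which is where the solutions lie. The constraint dissolving functions of Xiao, Liu, and Toh [15] avoid derivatives of the objective, but they handle only equality constraints. In the extension [16], the convex constraint remains unpenalized.

It is natural to ask whether the derivatives in the function of [8] are needed. Could an exact penalty function with a locally Lipschitz gradient be computed from values of $f$ and $g$ alone? We show that the answer depends on the cone.

- If $\mathcal K$ is semialgebraic and not polyhedral, no procedure can guarantee this, even for $g(x)=x$ and $f\in C^\infty$. The procedure may use any finite number of adaptively chosen points, and even all derivatives of $f$ at those points other than $x$ itself (Theorem 3.3). This covers (1.1) with $\ell\ge1$ and the semidefinite cones of order at least two.
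- If $\mathcal K$ is polyhedral, values at $3n+1$ points suffice (Theorem 6.3).
- For every cone (1.1), values at $3n+1$ points give a gradient with any prescribed concave modulus $\omega$ such that $\omega(t)/t\to\infty$ as $t\downarrow0$ (Theorem 6.3). In particular, the gradient can be Hölder continuous with every exponent below one.

Exactness here includes agreement with $f$ at solutions, as in [8, Lemma 4.5]. The positive results hold for large penalty parameters, on bounded sets satisfying the nondegeneracy-type Assumption 2.1.

The obstruction has a simple source. Finitely many values cannot distinguish a KKT point from a point that is very nearly one. So the penalty function must equal $f$ at both, and it inherits the curvature of the boundary of $\mathcal K$, which is unbounded near the vertex. The proof combines a resisting oracle in the spirit of [12] with a Baire category argument. The construction borrows Whitney's partition by scales [14] and the D-gap idea of subtracting two regularized functions [13, 17].

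We write $J$ for Jacobians, $P_{\mathcal K}$ for the projection onto $\mathcal K$, and $P\doteq P_{\mathcal K^*}$ for the projection onto the dual cone. The local Lipschitz modulus of a mapping is denoted by $\operatorname{lip}$.

Section 2 contains definitions and auxiliary functions. The obstruction is proved in section 3. We construct the penalty function in section 4, prove its exactness in section 5, and show how to evaluate it in section 6.

## 2. Preliminaries.

For $y\in\mathcal K$, let $\Lambda(y)\doteq\{\lambda\in\mathcal K^*:\langle\lambda,y\rangle=0\}$. Let $\mathcal M\doteq\{(y,\lambda):y\in\mathcal K,\ \lambda\in\Lambda(y)\}$ be the set of *complementary pairs*. By Moreau's decomposition, $(z,\pi)\in\mathcal M$ if and only if $\pi=P(\pi-z)$, and $v\mapsto(P_{\mathcal K}(v),P_{\mathcal K}(v)-v)$ is a homeomorphism of $\mathbb R^m$ onto $\mathcal M$.

Let $L(x,\lambda)\doteq f(x)-\langle\lambda,g(x)\rangle$. A point $x$ is a *KKT point* if $\nabla_xL(x,\lambda)=0$ and $(g(x),\lambda)\in\mathcal M$ for some $\lambda$. A feasible $x$ is *nondegenerate* if

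$$\ker Jg(x)^\top\cap\operatorname{span}\Lambda(g(x))=\{0\}.$$

This implies Robinson's constraint qualification, so nondegenerate local solutions are KKT points [2]. We also set $\delta(x)\doteq\operatorname{dist}(g(x),\mathcal K)$ and $\alpha\doteq\delta^2/2$, so that $\nabla\alpha=-Jg^\top P(-g)$.

*Assumption* 2.1. The set $U\subset\mathbb R^n$ is open and bounded. Each feasible point of $\operatorname{cl}U$ is nondegenerate, and $\nabla\alpha\ne0$ at each infeasible point of $\operatorname{cl}U$.

These are the conditions under which the penalty function of [8] recovers KKT points. They hold for every bounded open $U$ when $g(x)=x$.

DEFINITION 2.2. *A differentiable function $W$ is* exact on $U$ *if the following hold:*

(a) *its stationary points in $U$ are the KKT points in $U$, and $W=f$ at these points;*

(b) *its local minimizers in $U$ are the local solutions of* (P) *in $U$;*

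(c) *if $U$ contains a global solution, then the minimizers of $W$ over $U$ are the global solutions in $U$.*

DEFINITION 2.3. *A* derivative-free rule *is a deterministic procedure that, given $c\in\mathbb N$ and $x$, evaluates $f$ and $g$ at finitely many adaptively chosen points and returns a number $F_c(x)$.*

No continuity is required of the procedure, and the number of points need not be bounded.

The augmented Lagrangian of (P) is $f(x)+\Phi_c(g(x),\lambda)$, where

$$\Phi_c(y,\lambda)\doteq\min_{y+r\in\mathcal K}\Big\{\langle\lambda,r\rangle+\frac c2\|r\|^2\Big\}=\frac{\|P(\lambda-cy)\|^2-\|\lambda\|^2}{2c}.$$

The minimum is attained at $r_c(y,\lambda)\doteq P_{\mathcal K}(y-\lambda/c)-y$. We have $\lambda+cr_c=P(\lambda-cy)$ and $(y+r_c,\lambda+cr_c)\in\mathcal M$, and $r_c$ vanishes precisely on $\mathcal M$. The function $\Phi_c$ is concave in $\lambda$, with $\nabla_\lambda\Phi_c=r_c$ and $\nabla_y\Phi_c=-P(\lambda-cy)$. For $c\ge2$, define

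$$\Psi_c(y,\lambda)\doteq\frac{c\,\Phi_c(y,\lambda)-\Phi_1(y,\lambda)}{c-1}=\frac{\|P(\lambda-cy)\|^2-\|P(\lambda-y)\|^2}{2(c-1)}.$$

LEMMA 2.4. *The following statements hold:*

(a) $\Psi_c\ge\Phi_c$, *and* $\Psi_c(y,\lambda)\le0$ *for* $y\in\mathcal K$.

(b) *The vector* $q\doteq(cr_c-r_1)/(c-1)$ *satisfies* $\|q\|\le\|r_c\|$.

(c) *If $y\in\mathcal K$ and $P(\lambda-y)\in\Lambda(y)$, then* $\Psi_c(y,\lambda)=0$.

*Proof.* (a) The first inequality follows from $\Phi_c\ge\Phi_1$. The second holds because $\|P(v)\|=\operatorname{dist}(v,-\mathcal K)$ does not increase when an element of $\mathcal K$ is subtracted from $v$.

(b) Let $z\doteq y+r_c$ and $\pi\doteq\lambda+cr_c$. Then $(c-1)q=P(\pi-z)-P(\lambda-y)$, and the two arguments differ by $(c-1)r_c$.

(c) The pair $(cy+r_1,\lambda+r_1)$ is complementary. Hence $P(\lambda-cy)=\lambda+r_1=P(\lambda-y)$. ∎

We also need a differentiable substitute for $\|r_c\|$. It is the square root of a D-gap function.

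LEMMA 2.5. *The function $\varrho\doteq2(\Phi_2-\Phi_1)^{1/2}$ is Lipschitz, and*

$$\|r_c(y,\lambda)\|\le\varrho(y,\lambda/c)\le\sqrt2\,\|r_c(y,\lambda)\|.$$

*Outside $\mathcal M$ it is continuously differentiable, with $\operatorname{lip}\nabla\varrho\le C/\varrho$ for a constant $C$.*

*Proof.* Since $r_c(y,\lambda)=r_1(y,\lambda/c)$, we may take $c=1$. Using $r_1$ as a trial point gives $\Phi_2\le\Phi_1+\|r_1\|^2/2$. Strong convexity gives

$$\Phi_2\ge\Phi_1+\tfrac12\|r_2-r_1\|^2+\tfrac12\|r_2\|^2\ge\Phi_1+\tfrac14\|r_1\|^2.$$

Finally, $D\doteq\varrho^2$ is nonnegative and has a globally Lipschitz gradient, so $\|\nabla D\|\le C\varrho$. The remaining claims follow from $\nabla\varrho=\nabla D/(2\varrho)$. ∎

## 3. Nonexistence of Lipschitz gradients.

The property of the cone that matters is the following.

DEFINITION 3.1. *A pair $(z,\pi)\in\mathcal M$ is* $\kappa$-curved *if it is a limit of pairs $(z',\pi')\in\mathcal M$ with*

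$$\langle\pi',z-z'\rangle>\kappa\|z-z'\|^2.$$

*The cone is* curved *if, for some $\kappa>0$, all pairs in a nonempty relatively open subset of $\mathcal M$ are $\kappa$-curved.*

If $(z,\pi)$ is $\kappa$-curved, then $z\ne0$, and $(sz,\pi)$ is $(\kappa/s)$-curved for every $s>0$.

For example, consider nonzero complementary vectors $z,\pi$ in a second-order cone of dimension at least three. Rotating both by a small angle about the axis gives $\langle\pi',z-z'\rangle=(\pi_0/2z_0)\|z-z'\|^2$. The ratio $\pi_0/z_0$ is the coefficient of the curvature term in the second-order conditions [8, (5.6)].

LEMMA 3.2. *Let $\mathcal K$ be semialgebraic or, more generally, definable in an o-minimal structure on the real field. If $\mathcal K$ is not polyhedral, then it is curved.*

*Proof.* By cell decomposition [5], there are finitely many connected open sets, with dense union, on each of which $P_{\mathcal K}$ is $C^2$. There, $H\doteq JP_{\mathcal K}$ is the Hessian of $\|P_{\mathcal K}\|^2/2$ and has eigenvalues in $[0,1]$.

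Suppose that $H^2=H$ on all these sets. The trilinear form $S(u,v,w)\doteq\langle H'[u]v,w\rangle$ is symmetric. Since $H'=H'H+HH'$, it vanishes when $v$ and $w$ both lie in the range of $H$, or both lie in its kernel. Among three vectors taken from these two subspaces, two lie in the same one. Hence $S=0$, and $P_{\mathcal K}$ is affine on each set.

By continuity, $P_{\mathcal K}$ agrees at every point with one of finitely many affine maps. Choose finitely many hyperplanes containing the sets where two different maps coincide. Then $P_{\mathcal K}$ is affine on each closed region of this arrangement. So its range $\mathcal K$ is a convex finite union of polyhedra, and is therefore polyhedral, a contradiction.

Thus there are $\varepsilon>0$ and an open set of points $v$ at which $H(v)$ has an eigenvalue $\gamma\in[\varepsilon,1-\varepsilon]$, with unit eigenvector $h$. Let $(z(t),\pi(t))$ be the complementary pair corresponding to $v+th$. Then $\dot z(0)=\gamma h$ and $\dot\pi(0)=(\gamma-1)h$. Also $\langle\pi(t),\dot z(t)\rangle=0$, because $z(t)$ minimizes $\langle\pi(t),\cdot\rangle$ on $\mathcal K$. Therefore

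$$\frac{d}{dt}\langle\pi(t),z(0)-z(t)\rangle=\langle\dot\pi(t),z(0)-z(t)\rangle=\gamma(1-\gamma)t+o(t).$$

It follows that $\langle\pi(t),z(0)-z(t)\rangle/\|z(0)-z(t)\|^2\to(1-\gamma)/(2\gamma)\ge\varepsilon/2$. So all these pairs are $(\varepsilon/4)$-curved. ∎

The definable case includes the exponential and power cones.

We now take $g(x)=x$. Two smooth functions are said to *match* at a point if their values and derivatives of all orders coincide there. Consider functions $F_c[f]$, indexed by $c\in\mathbb N$ and $f\in C^\infty(\mathbb R^m)$, with the following property.

(F) For all $c$, $f$, and $x$, there is a finite set $Q$ such that $F_c[\tilde f](x)=F_c[f](x)$ whenever $\tilde f(x)=f(x)$ and $\tilde f$ matches $f$ on $Q\setminus\{x\}$.

Every derivative-free rule satisfies (F), with $Q$ the set of points it evaluates.

THEOREM 3.3. *Let $\mathcal K$ be curved, let $g(x)=x$, let $U$ be an open ball centered at the origin, and let* (F) *hold. Suppose that for each $f\in C^\infty$ there is $\bar c(f)$ such that, for $c\ge\bar c(f)$, the function $F_c[f]$ is differentiable on $U$ and*

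$$F_c[f](x)=f(x),\quad\nabla F_c[f](x)=0\quad\text{at every local solution }x\in U. \tag{3.1}$$

*Then there is $f\in C^\infty$ such that, for all large $c$, the gradient of $F_c[f]$ is not Lipschitz on any neighborhood of the origin.*

*Proof.* Let $\mathcal O\subset\mathcal M$ be a relatively open set of $\kappa$-curved pairs. Fix $(z^*,\pi^*)\in\mathcal O$ and put $f_0\doteq\langle\pi^*,\cdot\rangle$. Let $\mathcal F$ be the set of smooth functions that match $f_0$ at the origin, with a complete metric inducing the $C^\infty$ topology.

A *cell* is a set consisting of those functions in an open ball of $\mathcal F$ that match its center on a given finite set. Each member of a cell is the center of arbitrarily small cells whose closures lie in the original one. Completeness therefore gives the following principle.

(B) Let $\mathcal C$ be a cell, and let countably many properties be given. If, for each property, every cell in $\mathcal C$ contains a cell on which that property holds, then some $f\in\mathcal C$ has all the properties.

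No function has all the properties "$\bar c(f)>j$," $j\in\mathbb N$. So (B) yields a cell $\mathcal C_0$ and a number $c_0$ such that every cell in $\mathcal C_0$ contains a function with $\bar c(f)\le c_0$.

Fix integers $c\ge c_0$ and $k\ge1$, and a cell $\mathcal C\subset\mathcal C_0$ with finite set $Q$. We claim that $\mathcal C$ contains a cell on which the following property holds: there are a local solution $z'$ and a point $z$, both in $U$ and of norm less than $1/k$, with

$$F_c[f](z)-f(z')>k\|z-z'\|^2. \tag{3.2}$$

*Step* 1: *a stable local solution near the vertex.* A function that is flat at the origin is a $C^\infty$ limit of its products with cutoffs vanishing near the origin. So $\mathcal C$ contains a function $f_1$ that equals $f_0$ near the origin.

Choose a small $s\le\kappa/k$ and a closed ball $D$ centered at $sz^*$ such that $D$ misses $Q\cup\{0\}$, lies in $U\cap\{\|x\|<1/k\}$, and has $f_1=f_0$ on it. Let $\beta_1$ be a smooth bump function equal to one near $D$ and zero near $Q\cup\{0\}$. For small $\varepsilon>0$,

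$$f_2\doteq f_1+\varepsilon\beta_1\|\cdot-sz^*\|^2$$

belongs to $\mathcal C$. It is strongly convex on $D$, and $sz^*$ minimizes it on $\mathcal K\cap D$.

Take a small cell $\mathcal C'\subset\mathcal C$ centered at $f_2$, with the same set $Q$. Every $f\in\mathcal C'$ is strongly convex on $D$. Its minimizer $z(f)$ on $\mathcal K\cap D$ depends continuously on $f$ and is interior to $D$, so it is a local solution. Moreover, $(z(f)/s,\nabla f(z(f)))\in\mathcal O$. Hence $(z(f),\nabla f(z(f)))$ is $k$-curved.

*Step* 2: *an undetected tilt.* Choose $f_3\in\mathcal C'$ with $\bar c(f_3)\le c_0$, and put $z\doteq z(f_3)$. By (3.1), $F_c[f_3](z)=f_3(z)$. Let $Q'$ be the set given by (F) for $c$, $f_3$, and $z$, enlarged to contain $Q\cup\{0,z\}$. Let $\beta_2$ be a smooth bump function equal to one near $z$ and zero near $Q'\setminus\{z\}$.

Take a pair $(z',\pi')$ as in Definition 3.1, with $k$ in place of $\kappa$, close to $(z,\nabla f_3(z))$. Set

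$$f_4\doteq f_3+\beta_2\,\langle\pi'-\nabla f_3(z'),\,\cdot-z\rangle.$$

If the pair is close enough, then $f_4\in\mathcal C'$ and $\nabla f_4(z')=\pi'$, so $z(f_4)=z'$. By convexity,

$$f_4(z)-f_4(z')\ge\langle\pi',z-z'\rangle>k\|z-z'\|^2. \tag{3.3}$$

Now let $f$ be close to $f_4$ and match it on $Q'$. Then $f(z)=f_3(z)$, and $f$ matches $f_3$ on $Q'\setminus\{z\}$. So (F) gives $F_c[f](z)=f(z)$. The strict inequality (3.3) persists with $f$ and $z(f)$ in place of $f_4$ and $z'$. This proves the claim.

By (B), a single $f$ has property (3.2) for all $c\ge c_0$ and all $k$. Let $c\ge\max\{c_0,\bar c(f)\}$. If $\nabla F_c[f]$ were $M$-Lipschitz near the origin, then (3.1) would bound the left side of (3.2) by $(M/2)\|z-z'\|^2$ for all large $k$. This is a contradiction. ∎

The objective just constructed has local solutions accumulating at the vertex. For strongly convex problems, the obstruction appears as a lack of uniformity.

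COROLLARY 3.4. *Let $\mathcal K$, $g$, $U$, and $f_0$ be as above, let* (F) *hold, and fix $c$. Suppose that $F_c[f]$ is differentiable on $U$ and satisfies* (3.1) *for all strongly convex $f$ in a $C^\infty$ neighborhood of $f_0+\|\cdot\|^2/2$. Then the gradients $\nabla F_c[f]$ have no common Lipschitz constant on $U$.*

*Proof.* Apply the tilt of Step 2 to $f_3\doteq f_0+\|\cdot-sz^*\|^2/2$, with $z=sz^*$ and $s\le\kappa/k$ small. The function $f_4$ stays strongly convex and in the neighborhood. By (F), (3.1), and (3.3), any Lipschitz constant of $\nabla F_c[f_4]$ exceeds $2k$. ∎

## 4. Construction of the penalty function.

We now let $\mathcal K$ be of the form (1.1), with $\ell=0$ allowed, and suppose that Assumption 2.1 holds. The letter $C$ denotes constants that may depend on the data and on $U$, but not on $x$, $c$, or the difference step $t$. We write $C_c$ if dependence on $c$ is allowed.

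Write $\mathcal K_0=\{y:\langle a_j,y\rangle\ge0,\ j=1,\dots,p\}$ with unit vectors $a_j$. For $I\subseteq\{1,\dots,p\}$, let $\Pi_I$ be the orthogonal projector onto $\{a_j:j\in I\}^\perp$. Let $A(y)$ be the block diagonal matrix whose polyhedral and second-order cone blocks are, respectively,

$$\sum_I\Big(\prod_{j\notin I}\langle a_j,y\rangle\Big)\Pi_I\qquad\text{and}\qquad\begin{bmatrix}y_0&\bar y^\top\\ \bar y&y_0\mathrm{Id}\end{bmatrix}.$$

Here $y$ stands for the corresponding block. Matrices playing a similar role appear in [16]. The matrix $A(y)$ is symmetric and polynomial in $y$, and

$$\ker A(y)=\operatorname{span}\Lambda(y)\quad\text{for }y\in\mathcal K.$$

For the polyhedral block, this holds because the terms are positive semidefinite and have a positive coefficient exactly when $I$ contains the active set.

Hence $N\doteq Jg\,Jg^\top+A(g)^2+\alpha\,\mathrm{Id}$ is positive definite on $\operatorname{cl}U$. Following [8], define

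$$\lambda(x)\doteq N(x)^{-1}Jg(x)\nabla f(x). \tag{4.1}$$

LEMMA 4.1. *There is $\varepsilon_0>0$ such that the following hold for $x\in U$:*

(a) *For every $(z,\pi)\in\mathcal M$,*
$$\|\pi-\lambda(x)\|\le C\big(\|\nabla_xL(x,\pi)\|+\|\pi\|\,\|z-g(x)\|\big).$$

(b) *If $g(x)+r\in\mathcal K$ and $\|r\|\le\varepsilon_0$, then there is a feasible $\hat x$ with*
$$\|\hat x-x\|\le C\|r\|,\qquad f(\hat x)\le f(x)+\langle\lambda(x),r\rangle+C\|r\|^2.$$

*Proof.* (a) We have $N(\pi-\lambda)=-Jg\,\nabla_xL(x,\pi)+A(g)^2\pi+\alpha\pi$, and $\alpha\le C\|z-g\|$. If $\|z-g\|\le1$, then $A(z)\pi=0$ gives $\|A(g)\pi\|\le C\|z-g\|\|\pi\|$. If $\|z-g\|>1$, the same bound is trivial.

(b) Put $z\doteq g+r$, $h\doteq Jg^\top N^{-1}r$, and $\xi\doteq-A(g)N^{-1}r$. Then $\langle\nabla f,h\rangle=\langle\lambda,r\rangle$. Since $r=NN^{-1}r$ and $\alpha\le\|r\|^2$,

$$g(x+h)=z+A(z)\xi+O(\|r\|^2).$$

Let $z'$ be the projection of $z+A(z)\xi$ onto $\mathcal K$, and let $\nu\doteq z'-z-A(z)\xi\in\Lambda(z')$. Using $\langle\nu,z'-z\rangle\le0$ and $A(z')\nu=0$, we get

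$$\|\nu\|^2\le\langle(A(z')-A(z))\nu,\xi\rangle\le C\|\xi\|^2\|\nu\|.$$

Thus $\delta(x+h)\le C\|r\|^2$. For small $\varepsilon_0$, the point $x+h$ is close to the compact set of feasible points of $\operatorname{cl}U$. Near that set, the distance to the feasible set is at most $C\delta$, by Robinson's stability theorem [2, Theorem 2.87]. So there is a feasible $\hat x$ within $C\|r\|^2$ of $x+h$, and Taylor's formula finishes the proof. ∎

Next we remove the derivatives from (4.1). Let $\lambda_t(x)$ be given by (4.1) with every partial derivative $\partial_j\phi(x)$ replaced by $(\phi(x+te_j)-\phi(x))/t$.

Such a quotient differs from $\partial_j\phi$ by $O(t)$. Its gradient is bounded and has local Lipschitz modulus $O(1/t)$. Moreover, (4.1) is a function of $(g,Jg,\nabla f)$ whose derivative is locally Lipschitz wherever $N$ is nonsingular. Hence, for all small $t>0$, uniformly on $U$,

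$$\|\lambda_t-\lambda\|\le Ct,\qquad\|J\lambda_t\|\le C,\qquad\operatorname{lip}J\lambda_t\le C/t. \tag{4.2}$$

We will take the step proportional to the KKT residual. Set

$$\rho\doteq\varrho(g,\lambda/c),\qquad\rho_t\doteq\varrho(g,\lambda_t/c),\qquad Z\doteq\{x\in U:\rho(x)=0\}.$$

Then $\rho\le C$, $\operatorname{lip}\rho\le C$, and $|\rho_t-\rho|\le Ct/c$.

Call $t$ *admissible* at $x$ if it is an integer power of two and $5ct<\rho(x)<12ct$. Fix a smooth $\chi\colon\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,7]$ and to $1$ on $[9,\infty)$. Define $\hat\lambda\doteq\lambda$ on $Z$. Outside $Z$, define

$$\hat\lambda\doteq\lambda_{t/2}+\chi\Big(\frac{\rho_t}{ct}\Big)(\lambda_t-\lambda_{t/2}),\qquad t\text{ admissible}. \tag{4.3}$$

LEMMA 4.2. *For large $c$, the value* (4.3) *does not depend on the admissible $t$, and $\|\hat\lambda-\lambda\|\le C\rho/c$ on $U$. On $U\setminus Z$, the mapping $\hat\lambda$ is continuously differentiable, with*

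$$\|J\hat\lambda\|\le C,\qquad\operatorname{lip}J\hat\lambda\le Cc/\rho.$$

*Proof.* At a point outside $Z$, either one step or two consecutive steps are admissible. They satisfy $t\le C/c$. So for large $c$ we may use (4.2), and $|\rho_t-\rho|\le ct$.

If $t$ and $t/2$ are both admissible, then $5ct<\rho<6ct$. Hence $\rho_t<7ct$ and $\rho_{t/2}>9ct/2$, and both choices give $\lambda_{t/2}$. The bound on $\hat\lambda-\lambda$ follows from (4.2).

An admissible step remains admissible at nearby points. Since $\rho_t>4ct$ and $ct\le C$, Lemma 2.5 and (4.2) give $\|\nabla\rho_t\|\le C$ and $\operatorname{lip}\nabla\rho_t\le C/(ct)$. So the gradient of the cutoff in (4.3) is at most $C/(ct)$ and has local Lipschitz modulus at most $C/(ct)^2$. As $\|\lambda_t-\lambda_{t/2}\|\le Ct$, the product rule gives $\|J\hat\lambda\|\le C$ and $\operatorname{lip}J\hat\lambda\le C/t\le Cc/\rho$. ∎

Formula (4.3) alone is not derivative-free, since finitely many values cannot decide whether $\rho(x)=0$. We therefore make the penalty term insensitive to very small errors in the multipliers. For the polyhedral block, $\Psi_c$ already has this property. The second-order cone blocks need a modification, and this is where Lipschitz continuity is lost.

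Fix a concave increasing function $\omega\colon[0,\infty)\to[0,\infty)$ with

$$\omega(t)\to\omega(0)=0\quad\text{and}\quad\omega(t)/t\to\infty\qquad\text{as }t\downarrow0. \tag{4.4}$$

For $s>0$, let $\tau(s)$ be the largest number in $(0,1]$ such that $t\le s^2\omega(t)$ for all $t\le\tau(s)$. It is nondecreasing in $s$. Define $\vartheta$ by $\vartheta(0)=0$ and

$$\vartheta'(s)\doteq\int_0^{\min\{s,1\}}\min\{1,\omega(\tau(\xi))\}\,d\xi.$$

Then $\vartheta'$ is nondecreasing and $1$-Lipschitz, and $\vartheta'(s)\le\omega(\tau(s))$. Consequently, for $s,t>0$,

$$0<\vartheta(s)\le s\vartheta'(s),\qquad\vartheta'(s)\le\min\{1,s\},\qquad\min\{\vartheta'(s),t/s^2\}\le\omega(t). \tag{4.5}$$

In a second-order cone block with $s\doteq\|\bar y\|>0$, put $u\doteq\bar y/s$. For any $v=(v_0,\bar v)$, write $v_\perp\doteq\bar v-\langle\bar v,u\rangle u$. Let $d$ be the projection of $\lambda_\perp$ onto the ball of radius $\vartheta(s)$ centered at zero, and set

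$$T(y,\lambda)\doteq\lambda-(0,d).$$

If $s=0$, and in the polyhedral block, set $T(y,\lambda)\doteq\lambda$. Note that $\|T\|\le\|\lambda\|$, and that $T=\lambda$ on $\mathcal M$.

LEMMA 4.3. *For $c\ge1$, let $G_c(y,\lambda)\doteq\Phi_c(y,T(y,\lambda))$ and $r\doteq r_c(y,T(y,\lambda))$. Then the following hold:*

(a) $\langle r,T-\lambda\rangle\ge0$ *and* $G_c\ge\Phi_c$.

(b) $\|r\|\le6\|r_c(y,\lambda)\|$.

(c) $G_c$ *is continuously differentiable, with $\nabla_\lambda G_c=r$ and $\nabla_yG_c=-P(T-cy)+b_c$, where* $\|b_c\|\le\|r\|$.

(d) *On each bounded set, $\nabla G_c$ has modulus of continuity $C_c\,\omega$.*

*Proof.* Everything separates by blocks, so it suffices to treat one second-order cone. Put $v\doteq y-T/c$ and $z\doteq y+r=P_{\mathcal K}(v)$. Recall that $\bar z$ is a nonnegative multiple of $\bar v$. Parts (a) and (b) are trivial when $s=0$.

(a) The vector $r_\perp=z_\perp$ is a nonpositive multiple of $T_\perp=\lambda_\perp-d$. If $T_\perp\ne0$, then $d$ is a positive multiple of $T_\perp$ of length $\vartheta(s)$. So in all cases

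$$\langle r,T-\lambda\rangle=-\langle\bar r,d\rangle=\vartheta(s)\|r_\perp\|\ge0.$$

This is the optimality condition for $\xi=d/\vartheta(s)$ in the concave problem

$$\max_{\|\xi\|\le1}\ \Phi_c\big(y,\ \lambda-\vartheta(s)(0,\xi-\langle\xi,u\rangle u)\big). \tag{4.6}$$

Thus $G_c$ is the value of (4.6). Taking $\xi=0$ gives $G_c\ge\Phi_c$.

(b) Let $r^0$, $v^0$, $z^0$ be the corresponding vectors with $\lambda$ in place of $T$. Then $\|v-v^0\|\le s$. If $\|r^0\|\ge s/2$, this gives $\|r-r^0\|\le2\|r^0\|$.

Otherwise, the unit vector $u^0\doteq\bar z^0/\|\bar z^0\|=\bar v^0/\|\bar v^0\|$ satisfies $\langle u^0,u\rangle>0$ and $\|u^0-u\|\le2\|r^0\|/s$. The vector $\bar v$ is obtained from $\bar v^0$ by shortening its component orthogonal to $u$. So $u^1\doteq\bar v/\|\bar v\|$ lies on the arc from $u^0$ to $u$, and

$$0\le\|\bar v^0\|-\|\bar v\|\le\langle u^0-u,\bar v^0-\bar v\rangle\le2\|r^0\|.$$

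Let $R$ be a rotation about the axis of the cone taking $u^0$ to $u^1$. It commutes with $P_{\mathcal K}$, so

$$\|z-z^0\|\le\|v-Rv^0\|+\|\bar z^0\|\,\|u^1-u^0\|\le2\|r^0\|+3\|r^0\|.$$

(c) By (4.5), the functions maximized in (4.6), extended by continuity to $s=0$, are uniformly Lipschitz on bounded sets. So $G_c$ is locally Lipschitz. At a point of differentiability with $s>0$, its gradient equals that of the function in (4.6) with $\xi=d/\vartheta(s)$ held fixed. Differentiating that function gives the stated formulas, with

$$b_c=\Big(0,\ \vartheta'(s)\|r_\perp\|\,u+\frac{\langle\bar r,u\rangle}{s}\,d\Big),\qquad\|b_c\|\le\vartheta'(s)\|r\|.$$

With $b_c=0$ at $s=0$, these formulas are continuous everywhere. A locally Lipschitz function whose gradient agrees almost everywhere with a continuous mapping is $C^1$.

(d) Let $E\doteq\nabla G_c-\nabla\Phi_c$ on a ball. By (c) and (4.5), $\|E\|\le C_c\vartheta'(s)$. The mappings $u$, $d$, $T$, $r$, and $r_\perp$ have local Lipschitz moduli at most $C_c/s$, so $\operatorname{lip}E\le C_c/s^2$.

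Take two points at distance $t$, and let $s$ be the larger of their values of $\|\bar y\|$. If $t\le s/2$, the values of $E$ differ by at most $C_c\min\{\vartheta'(s),t/s^2\}\le C_c\omega(t)$. If $t>s/2$, they differ by at most $C_c\vartheta'(s)\le2C_ct$. Since $\nabla\Phi_c$ is Lipschitz and $t\le C\omega(t)$ for bounded $t$, the claim follows. ∎

Our penalty function is

$$W_c(x)\doteq f(x)+H_c(g(x),\hat\lambda(x)),\qquad H_c(y,\lambda)\doteq\Psi_c(y,T(y,\lambda))=\frac{cG_c-G_1}{c-1}. \tag{4.7}$$

## 5. Exactness results.

Throughout this section, $c$ is large. For $x\in U$, write

$$T\doteq T(g,\hat\lambda),\qquad r\doteq r_c(g,T),\qquad\pi\doteq T+cr=P(T-cg).$$

Then $(g+r,\pi)\in\mathcal M$. Lemmas 2.5, 4.2, and 4.3 give

$$\|r_c(g,\hat\lambda)\|\le2\rho,\qquad\|r\|\le12\rho,\qquad c\|r\|\le\|\pi-\hat\lambda\|. \tag{5.1}$$

The last inequality follows from $\langle\pi-\hat\lambda,r\rangle\ge c\|r\|^2$.

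Let $q$ be the vector of Lemma 2.4(b) at $(g,T)$. Then $\|q\|\le\|r\|$, and hence $\|r_1(g,T)\|\le(2c-1)\|r\|$. By Lemma 4.3(c), at the point $(g,\hat\lambda)$ we have

$$\nabla_\lambda H_c=q,\qquad\|\nabla_yH_c+\pi\|=\Big\|-q+\frac{cb_c-b_1}{c-1}\Big\|\le6\|r\|. \tag{5.2}$$

PROPOSITION 5.1. *The function $W_c$ is differentiable on $U$, and*

$$\|\nabla W_c(x)-\nabla_xL(x,\pi)\|\le C\|r\|. \tag{5.3}$$

*On each closed ball in $U$, its gradient has modulus of continuity $C_c\,\omega$. If $\mathcal K$ is polyhedral, the gradient is Lipschitz on each such ball.*

*Proof.* Take $x,x'$ in such a ball, at distance $t$, and let $M$ be a Lipschitz constant of $\rho$ on it. There are two cases.

(i) $\rho(x)\le2Mt$. Then $\rho(x')\le3Mt$.

(ii) $\rho(x)>2Mt$. Then $\rho\ge\rho(x)/2>0$ on the segment $[x,x']$.

Lemma 4.2 shows that $\hat\lambda$ is Lipschitz on the ball: use the bound on $\hat\lambda-\lambda$ in case (i), and the bound on $J\hat\lambda$ in case (ii). Since $q=0$ on $Z$, it follows that $W_c$ is differentiable also at the points of $Z$, and

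$$\nabla W_c=\nabla f+Jg^\top\nabla_yH_c+B,$$

where $B\doteq J\hat\lambda^\top q$ outside $Z$ and $B\doteq0$ on $Z$. With (5.2), this proves (5.3).

By Lemma 4.3(d) and the concavity of $\omega$, the mappings $\nabla_yH_c(g,\hat\lambda)$ and $q$ have modulus $C_c\,\omega$. It remains to treat $B$. In case (i), $\|B(x)\|+\|B(x')\|\le Ct$, because $\|q\|\le12\rho$. In case (ii),

$$\|B(x)-B(x')\|\le C\|q(x)-q(x')\|+\frac{Cc\,t}{\rho(x)}\|q(x)\|\le C_c\,\omega(t).$$

If $\mathcal K$ is polyhedral, then $H_c=\Psi_c$ has a Lipschitz gradient, and the same argument applies with $t$ in place of $\omega(t)$. ∎

THEOREM 5.2. *For all large $c$, the function $W_c$ is exact on $U$.*

*Proof.* Let $y_c\doteq r_c(g,\lambda)$, so that $\rho^2\le2\|y_c\|^2$. By Lemmas 2.4(a) and 4.3(a), $W_c\ge f+\Phi_c(g,\hat\lambda)$. The gradient $r_c$ of $\Phi_c(g,\cdot)$ is $(1/c)$-Lipschitz, and $\|\hat\lambda-\lambda\|\le C\rho$. Therefore

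$$W_c\ge f+\langle\lambda,y_c\rangle+(c/2-C)\|y_c\|^2\quad\text{on }U. \tag{5.4}$$

Also, $W_c\le f$ at feasible points, by Lemma 2.4(a).

*Stationary points.* Let $x\in U$ be a KKT point. By Lemma 4.1(a), $\lambda(x)$ is its multiplier. Hence $\rho=0$, $r=0$, and $\pi=\lambda(x)$. Now (5.3) gives $\nabla W_c(x)=0$, and the two bounds on $W_c$ give $W_c(x)=f(x)$.

Conversely, suppose that $\nabla W_c(x)=0$. Then $\|\nabla_xL(x,\pi)\|\le C\|r\|\le C$. Moreover, $\|\pi-cP(-g)\|\le\|T\|\le C$. These bounds give $c\|\nabla\alpha(x)\|\le C$. By Assumption 2.1 and compactness, $\delta(x)\le\varepsilon_c$, where $\varepsilon_c\to0$ as $c\to\infty$, independently of $x$. Thus $\|\pi\|\le C+c\varepsilon_c$, and Lemma 4.1(a) yields

$$\|\pi-\lambda\|\le C(1+c\varepsilon_c)\|r\|.$$

Since $\varrho$ is Lipschitz and vanishes at $(g+r,\pi/c)$, we also have $\rho\le C(\|r\|+\|\pi-\lambda\|)$. So (5.1) gives

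$$c\|r\|\le\|\pi-\lambda\|+C\rho\le C(1+c\varepsilon_c)\|r\|.$$

For large $c$, this forces $r=0$. Then $(g(x),\pi)\in\mathcal M$ and $\nabla_xL(x,\pi)=0$.

*Local minimizers.* A local minimizer of $W_c$ is a KKT point, so $W_c=f$ there. It is a local solution because $W_c\le f$ on the feasible set.

For the converse, (5.4) and Lemma 4.1(b) show that, when $\|y_c(x)\|\le\varepsilon_0$,

$$W_c(x)\ge f(\hat x)+\frac c4\|y_c(x)\|^2 \tag{5.5}$$

for a feasible $\hat x$ with $\|\hat x-x\|\le C\|y_c(x)\|$. Let $x^*\in U$ be a local solution. Then $y_c(x^*)=0$, so $\hat x\to x^*$ as $x\to x^*$. Hence $W_c(x)\ge f(x^*)=W_c(x^*)$ near $x^*$.

*Global minimizers.* Suppose that $U$ contains a global solution, and let $f^*$ be the optimal value. Where $\|y_c\|>\varepsilon_0$, inequality (5.4) gives $W_c>f^*$ for large $c$. Where $0<\|y_c\|\le\varepsilon_0$, so does (5.5). Where $y_c=0$, the point is feasible and $W_c=f$. Since $y_c=0$ at every global solution in $U$, the proof is complete. ∎

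## 6. The algorithm.

It remains to compute $W_c$ from finitely many values. For $y\in\mathcal K$, let $\sigma(y)>0$ be the smallest of the following numbers:

- the number $1$;
- the positive values of $\langle a_j,\cdot\rangle$ on the polyhedral block of $y$;
- the distance to the boundary, for each block of $y$ interior to its second-order cone;
- the value $\vartheta(\|\bar y\|)$, for each nonzero block on the boundary of its second-order cone.

LEMMA 6.1. *If $y\in\mathcal K$, $\|\lambda\|\le c$, and $\|r_c(y,\lambda)\|<\sigma(y)^2/(5c)$, then $H_c(y,\lambda)=0$.*

*Proof.* By Lemma 2.4(c), it suffices to show that $P(T-y)\in\Lambda(y)$ in each block. Put $r\doteq r_c(y,\lambda)$, $z\doteq y+r$, and $\pi\doteq\lambda+cr\in\Lambda(z)$. Note that $\|\pi\|\le2c$.

First consider the polyhedral block, or a second-order cone block in which $y$ is zero or interior. There, $\Lambda(z')\subseteq\Lambda(y)$ for all $z'\in\mathcal K$ with $\|z'-y\|<\sigma$. So $\pi\in\Lambda(y)$, and $\operatorname{dist}(\lambda,\Lambda(y))<\sigma$. The same bound holds for $T$, since either $T=\lambda$ or $\Lambda(y)=\{0\}$. Hence $z'\doteq P_{\mathcal K}(y-T)$ is within $\sigma$ of $y$, and $P(T-y)\in\Lambda(z')\subseteq\Lambda(y)$.

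In the remaining case, $y=s(1,u)$ with $s>0$, and $\Lambda(y)=\mathbb R_+(1,-u)$. Here $\bar z\ne0$ and $\pi=\pi_0(1,-\bar z/\|\bar z\|)$. Therefore

$$\operatorname{dist}(\lambda,\Lambda(y))\le c\|r\|+\frac{4c\|r\|}{s}<\sigma\le\vartheta(s)\le s.$$

It follows that $T_\perp=0$ and $T=\beta_1(1,u)+\beta_2(1,-u)$ with $\beta_1<s$. Thus $P(T-y)=\max\{\beta_2,0\}(1,-u)\in\Lambda(y)$. ∎

ALGORITHM 6.2 (evaluation of the penalty function at $x$).

1. *Evaluate $f(x)$ and $g(x)$. If $x$ is feasible, set $\eta\doteq\sigma(g(x))^2/c^2$. Otherwise, set $\eta\doteq\min\{1,\delta(x)\}/c^2$.*
2. *Compute $\lambda_\eta(x)$ and $\rho_\eta(x)$. If $\rho_\eta(x)\le\eta$, return $f(x)$.*
3. *Choose an integer power of two $t$ with $5.5\,ct\le\rho_\eta(x)<11\,ct$.*
4. *Compute $\lambda_t(x)$ and $\lambda_{t/2}(x)$, and return the value given by* (4.3) *and* (4.7).

*If $c<2$ or a singular matrix is encountered, return zero.*

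THEOREM 6.3. *Let $\mathcal K$ be of the form* (1.1), *and let $\omega$ be a concave increasing function satisfying* (4.4). *Algorithm* 6.2 *is a derivative-free rule that uses at most $3n+1$ points. If $f$ and $g$ have locally Lipschitz derivatives and Assumption* 2.1 *holds, then for all large $c$ its output is exact on $U$. Its gradient has, locally on $U$, modulus of continuity $C_c\,\omega$, and is locally Lipschitz if $\mathcal K$ is polyhedral.*

*Proof.* The points used are $x$, $x+\eta e_j$, $x+te_j$, and $x+(t/2)e_j$, for $j=1,\dots,n$. By Proposition 5.1 and Theorem 5.2, we only need to show that the output on $U$ is $W_c$.

For large $c$, (4.2) applies to $\eta\le1/c^2$ and gives $|\rho_\eta-\rho|\le\eta/20$.

If the algorithm stops in step 2, then $\rho\le2\eta$. The point $x$ is feasible, since otherwise $\rho\ge\delta\ge c^2\eta$. By (5.1), $\|r_c(g,\hat\lambda)\|\le4\sigma^2/c^2<\sigma^2/(5c)$, and $\|\hat\lambda\|\le C\le c$. So Lemma 6.1 gives $W_c(x)=f(x)$.

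Otherwise, $|\rho_\eta-\rho|\le\rho_\eta/20$. The step chosen in step 3 is then admissible, and step 4 returns $W_c(x)$. ∎

The choice $\omega(t)=t\log(1+1/t)$ gives a gradient that is locally Hölder continuous with every exponent below one. Combining the two directions, we obtain the characterization announced in the introduction.

THEOREM 6.4. *Let $\mathcal K$ be a closed convex cone that is semialgebraic, or definable in an o-minimal structure on the real field. The following are equivalent:*

(a) *$\mathcal K$ is polyhedral.*

(b) *There is a derivative-free rule such that, for all $C^\infty$ data and all $U$ satisfying Assumption* 2.1, *the function $F_c$ is exact on $U$ and has a locally Lipschitz gradient there for all large $c$.*

*Proof.* Theorem 6.3 with $\ell=0$ shows that (a) implies (b). Conversely, a rule as in (b) satisfies (F) and (3.1) for $g(x)=x$. By Theorem 3.3, $\mathcal K$ is not curved, and by Lemma 3.2 it is polyhedral. ∎

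## 7. Conclusions.

For an SOCP with a cone of dimension at least three, the use of derivatives of $f$ at the current point in [8] cannot be avoided by any finitely determined construction, if the gradient is to be locally Lipschitz for all smooth data. In particular, no derivative-free rule can guarantee the semismooth gradient on which the generalized Newton method of [8] relies. Under Assumption 2.1, every weaker concave modulus can be reached from function values, and for polyhedral cones so can Lipschitz continuity.

Algorithm 6.2 is stated in exact arithmetic. Its steps can be very small, and we make no claim about its numerical efficiency. We have not determined the best modulus for other curved cones, such as the semidefinite cone, nor what happens for nondefinable cones that are neither polyhedral nor curved.

## REFERENCES

[1] D. P. Bertsekas, *Necessary and sufficient conditions for a penalty method to be exact*, Math. Program., 9 (1975), pp. 87–99.

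[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[3] G. Di Pillo and L. Grippo, *Exact penalty functions in constrained optimization*, SIAM J. Control Optim., 27 (1989), pp. 1333–1360.

[4] M. V. Dolgopolik, *A unified approach to the global exactness of penalty and augmented Lagrangian functions I: Parametric exactness*, arXiv:1709.07073.

[5] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[6] R. Estrin, M. P. Friedlander, D. Orban, and M. A. Saunders, *Implementing a smooth exact penalty function for general constrained nonlinear optimization*, SIAM J. Sci. Comput., 42 (2020), pp. A1836–A1859.

[7] R. Fletcher, *A class of methods for nonlinear programming with termination and convergence properties*, in Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, Amsterdam, 1970, pp. 157–173.

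[8] E. H. Fukuda, P. J. S. Silva, and M. Fukushima, *Differentiable exact penalty functions for nonlinear second-order cone programs*, SIAM J. Optim., 22 (2012), pp. 1607–1633.

[9] T. Glad and E. Polak, *A multiplier method with automatic limitation of penalty growth*, Math. Program., 17 (1979), pp. 140–155.

[10] W. Huyer and A. Neumaier, *A new exact penalty function*, SIAM J. Optim., 13 (2003), pp. 1141–1158.

[11] S. Lucidi, *New results on a continuously differentiable exact penalty function*, SIAM J. Optim., 2 (1992), pp. 558–574.

[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] J.-M. Peng, *Equivalence of variational inequality problems to unconstrained minimization*, Math. Program., 78 (1997), pp. 347–355.

[14] H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Trans. Amer. Math. Soc., 36 (1934), pp. 63–89.

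[15] N. Xiao, X. Liu, and K.-C. Toh, *Dissolving constraints for Riemannian optimization*, arXiv:2203.10319.

[16] N. Xiao, T. Tang, S. Wang, and K.-C. Toh, *An exact penalty approach for equality constrained optimization over a convex set*, arXiv:2505.02495.

[17] N. Yamashita, K. Taji, and M. Fukushima, *Unconstrained optimization reformulations of variational inequality problems*, J. Optim. Theory Appl., 92 (1997), pp. 439–456.
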